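\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\takeaway}[2]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Takeaway #1} #2}}\par\medskip}

\title{The Cost of Tuning Test-Time Training:\\ A Sharp Bayes Gap for Every Prompt and Query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Test-time training (TTT) must decide from a single prompt how far to adapt. Under a Gaussian process benchmark, Wakayama (2026) computed the query-level Bayes gap of a filter fixed in advance, and gave a PAC-Bayes bound on the evidence loss of a selected step count. The query-level gap of a filter chosen from the prompt was left open. We determine its minimax value when the signal-to-noise ratio is unknown. Let $\Gamma_x$ be an explicit ratio of query sensitivity to prompt information, and let $d$ be the effective rank of the Bayes smoother. We prove that (1) one update, chosen by a penalized evidence, has Bayes gap at most $(2+C/d)\Gamma_x$ for every prompt length, kernel, query and signal-to-noise ratio, with $C$ universal; (2) no predictor improves on $2\Gamma_x/(1+670/d)$ in a local minimax sense; and (3) the same criterion selects a single step count whose query risk is optimal up to a universal factor, whereas the evidence-minimizing step count can lose an unbounded factor. The bounds are nonasymptotic and place no condition on the spectrum.
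\end{abstract}

\section{Introduction}

Test-time training adapts a pretrained model by taking gradient steps on the prompt \citep{sun}. Its accuracy depends on the number of steps \citep{zhao}, and the right number depends on how much signal the prompt carries. That quantity is unknown, so it has to be estimated from the residuals that also drive the update.

Wakayama \citep{wakayama} studies this problem in the kernel regime. The central result there, Theorem~5.2, expresses the excess risk at a query, called the Bayes gap, as a weighted distance between the update filter and the Bayes filter. It applies to filters that do not depend on the residuals. For a step count selected by evidence, Theorem~7.2 of that paper bounds the population negative log-evidence. Its appendix converts this into a bound on the average gap at the $n$ prompt points, of order
\begin{equation}\label{eq:old}
\sigma^2\Bigl(\alpha_n+\sqrt{\bar v\log|\mathcal T|/n}\Bigr).
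\end{equation}
Here $\mathcal T$ is the candidate grid, $\alpha_n$ is a misspecification term that need not vanish, and $\bar v$ grows with the signal strength. As the author points out, these results do not establish optimality at the query.

We therefore ask: (i) \textit{how small a query-level Bayes gap a data-driven filter can guarantee}, (ii) \textit{whether any other predictor can do better}, and (iii) \textit{whether a single selected step count is enough}. Working under the same benchmark, we establish three claims.

\begin{enumerate}[label=\textbf{(C\arabic*)},leftmargin=*]
\item An explicit update that does not depend on the query has Bayes gap at most $(2+C/d)\Gamma_x$ at every query (Thm.~\ref{thm:upper}). Its average gap at the prompt points is at most $(2+C/d)\sigma^2/n$, in place of \eqref{eq:old} (Cor.~\ref{cor:main}).
\item For every kernel and query, the local minimax gap is at least $2\Gamma_x/(1+670/d)$ (Thm.~\ref{thm:lower}). Thus $\Gamma_x$ is always the right order, and $2$ is the right leading constant.
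\item Ordinary TTT with a step count read off from our criterion has query risk optimal up to a universal factor (Thm.~\ref{thm:horizon}). The evidence-minimizing step count has no such guarantee (Prop.~\ref{prop:fail}).
\end{enumerate}

\subsection{Related Work}

\textbf{Early stopping and tuning.}
With known signal-to-noise ratio, optimally stopped gradient flow is within a factor $1.2147$ of the Bayes risk \citep{akt}, a constant later reduced to $1.0786$ \citep{sheng}. Yao et al.\ \citep{yao} stop by restricted maximum likelihood, and Wang et al.\ \citep{wang} combine checkpoints by leave-one-out validation. Both prove asymptotic optimality of averaged risks under regularity conditions. For ordered smoothers, Bellec and Yang \citep{bellec}, improving on Kneip \citep{kneip}, obtain total in-sample regret $C\sigma^2$. Their theorem holds for every fixed signal and already gives the order $\sigma^2/n$ in Cor.~\ref{cor:main}(a). It does not identify the constant or the gap at an individual query.

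\textbf{Empirical Bayes prediction.}
In the eigenbasis of the kernel, the benchmark is a centered Fay--Herriot model \citep{fay} whose sampling variances are proportional to the inverse eigenvalues. For $n\ge3$ equal eigenvalues, the James--Stein rule has gap exactly $2\Gamma_x$; this is the relative savings loss $2/n$ of Efron and Morris \citep{efron}. For unequal eigenvalues, $2\Gamma_x$ is the classical ``$g_3$'' term in asymptotic expansions of the prediction error \citep{kackar,prasad,datta,das}. Those expansions fix the signal variance, let $n\to\infty$, and impose regularity conditions, typically sampling variances bounded above and below. We show that the same expression gives the finite-sample minimax gap without any such condition. The usual maximum likelihood plug-in does not achieve this (Prop.~\ref{prop:fail}(b)).

\section{Setup: prompts, filters, and the Bayes gap}\label{sec:setup}

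We use the linearized model of \citep{wakayama}. The prompt supplies residuals $r\in\mathbb R^n$ and a Jacobian feature matrix $\Phi$, with kernel $K=\Phi\Phi^\top\ne0$. A query $x$ with feature $\phi(x)$ has coupling vector $k_x=\Phi\phi(x)$. Fix $0<\rho<1/\lambda_{\max}(K)$. The iteration $\theta_{T+1}=\theta_T+\rho\Phi^\top(r-\Phi\theta_T)$, started at $\theta_0=0$, gives the query correction
\[
\hat h_T(x)=\phi(x)^\top\theta_T=k_x^\top q_T(K)r,\qquad q_T(\lambda)=\rho\sum_{m=0}^{T-1}(1-\rho\lambda)^m .
\]

\begin{assumption}[Gaussian benchmark; Assumption 5.1 of \citep{wakayama}]\label{ass:gp}
The latent corrections $(f_\star,f_x)\in\mathbb R^n\times\mathbb R$ are centered Gaussian with covariance $\tau^2\left(\begin{smallmatrix}K&k_x\\k_x^\top&\kappa_x\end{smallmatrix}\right)$, where the block matrix is positive semidefinite. The residuals are $r=f_\star+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$.
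\end{assumption}

We condition on $(K,k_x,\kappa_x)$ throughout. The noise level $\sigma^2>0$ is known, and the signal-to-noise ratio (SNR) $s=\tau^2/\sigma^2\in[0,\infty)$ is unknown. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $K$, with orthonormal eigenvectors $u_i$. For a candidate SNR $v\ge0$, put
\[
z_i=u_i^\top r/\sigma,\qquad k_i=u_i^\top k_x,\qquad e_i(v)=1+v\lambda_i,\qquad \bar q_v(\lambda)=\frac{v}{1+v\lambda}.
\]
The variables $\xi_i=z_i/\sqrt{e_i(s)}$ are independent standard normals. We write $p_v$ for the density of $z$ when the SNR is $v$. Positive semidefiniteness forces $k_i=0$ whenever $\lambda_i=0$.

\textbf{Bayes gap.}
The posterior mean of $f_x$ is $f_{\rm Bayes}(x)=k_x^\top\bar q_s(K)r$. Every predictor $h=h(r)$ satisfies
\[
\E_s(h-f_x)^2=\V_x(s)+\G_x(h;s),\qquad \G_x(h;s):=\E_s\{h-f_{\rm Bayes}(x)\}^2,
\]
where $\V_x(s)$ is the posterior variance. Since $\kappa_x\ge\sum_{\lambda_i>0}k_i^2/\lambda_i$,
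\begin{equation}\label{eq:V}
\V_x(s)=\sigma^2\Bigl(s\kappa_x-s^2\sum_i\frac{k_i^2}{e_i(s)}\Bigr)\ge\sigma^2\sum_{\lambda_i>0}\frac{k_i^2}{\lambda_i}\,\bar q_s(\lambda_i).
\end{equation}

\textbf{Information, effective rank, and tuning cost.}
With $w_i(v)=\lambda_i/e_i(v)$, define
\begin{equation}\label{eq:defs}
J(v)=\sum_iw_i(v)^2,\qquad d(v)=\frac{J(v)}{w_1(v)^2},\qquad
\Gamma_x(v)=\sigma^2\,\frac{k_x^\top(I+vK)^{-3}k_x}{J(v)} .
\end{equation}
The Fisher information for the SNR is $J/2$. For $v>0$, $d(v)\in[1,n]$ is the stable rank of the smoother $K\bar q_v(K)$. It is nondecreasing in $v$, because $w_i/w_1=(v+1/\lambda_1)/(v+1/\lambda_i)$ for $\lambda_i>0$. Finally, $J(s)\Gamma_x(s)=\E_s\{\partial_sf_{\rm Bayes}(x)\}^2$ measures how sensitive the Bayes prediction is to the SNR.

\section{Per-prompt filters via penalized evidence}\label{sec:rule}

\textbf{Averaging over steps.}
Let $T$ be geometric with $\mathbb P(T\ge m)=\gamma^m$, where $\gamma=v/(v+\rho)$. Then
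\begin{equation}\label{eq:geo}
\E\,q_T(\lambda)=\rho\sum_{m\ge0}\gamma^{m+1}(1-\rho\lambda)^m=\bar q_v(\lambda).
\end{equation}
So every Bayes filter is an average of TTT iterates. This fact is known; see \citep{neu}, and \citep{wakayama} for the continuous-time form. The difficulty lies in choosing $v$.

\textbf{Penalized evidence.}
We let $\hat s$ be the smallest maximizer of
\begin{equation}\label{eq:shat}
\Lambda(v)=J(v)^2\,p_v(z),\qquad v\ge0 .
\end{equation}
It exists because $\Lambda$ is positive, continuous, and vanishes at infinity. The factor $J^2$ is a power of the Jeffreys prior. Such penalties are used for bias reduction \citep{firth,kosmidis}, and other likelihood adjustments are used to keep variance estimates positive \citep{li,hirose}. Here the penalty stops a few weak eigenmodes from pushing $\hat s$ far above $s$.

\textbf{Prompts of very low rank.}
If fewer than three modes are effective, an underestimate of $s$ is costly on the two leading modes, and we may fit those modes completely. For the second mode this decision uses a test statistic. Suppose $n\ge2$ and $\lambda_2>0$. Let $v_0=1/\lambda_2$ and $v_m=\min\{v\ge2/\lambda_2:d(v)\ge m\}$ for $m=1,\dots,n$, omitting any $m$ for which the set is empty. Let $p_v^-$ be the density of $(z_3,\dots,z_n)$ at SNR $v$, evaluated at the data and equal to $1$ if $n=2$. Set
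\begin{equation}\label{eq:W}
G=\sum_{m\ge1}\frac1{m^2}\frac{p^-_{v_m}}{p^-_{v_0}},\qquad W=\frac{\lambda_2}{\lambda_1}\,z_1^2\exp(z_2^2/24)\,G^{1/3}.
\end{equation}
If $K$ has rank one, set $W=0$.

\begin{definition}[Penalized-evidence update]\label{def:rule}
Let $\hat q_i=\bar q_{\hat s}(\lambda_i)$, with two exceptions: $\hat q_1=1/\lambda_1$ if $d(\hat s)<3$, and $\hat q_2=1/\lambda_2$ if $d(\hat s)<3$ and $W>1$. The update and its prediction are
\[
\hat\theta=\Phi^\top\sum_i\hat q_i\,u_iu_i^\top r,\qquad \hat h(x)=\phi(x)^\top\hat\theta=\sigma\sum_ik_i\hat q_iz_i .
\]
\end{definition}

When $d(\hat s)\ge3$, the update is exactly the average \eqref{eq:geo} with mean step count $\hat s/\rho$. This is always the case if $\|K\|_F^2\ge3\|K\|_{\rm op}^2$.

\section{How small can the Bayes gap be? Matching bounds}\label{sec:main}

\begin{theorem}[Bayes gap of the data-driven update]\label{thm:upper}
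There is a universal constant $C$ such that, under Assumption~\ref{ass:gp}, for all $n\ge1$, $K\ne0$, queries $x$ and $s\ge0$,
\[
\G_x(\hat h;s)\le\Bigl(2+\frac{C}{d(s)}\Bigr)\Gamma_x(s).
\]
\end{theorem}

The bound involves no candidate grid, approximation term or condition number. It is uniform in the SNR, including the boundary $s=0$. The next result shows that it is tight for each kernel and each query separately.

\begin{theorem}[Local minimax lower bound]\label{thm:lower}
Under Assumption~\ref{ass:gp}, let $k_x\ne0$, $s_0\ge0$ and $I(s_0)=[s_0,\,2s_0+1/\lambda_1]$. Every measurable predictor $h(r)$, which may depend on $K$, $x$, $\sigma$ and $s_0$, satisfies
\[
\sup_{s\in I(s_0)}\frac{\G_x(h;s)}{\Gamma_x(s)}\ge\frac{2}{1+670/d(s_0)} .
\]
\end{theorem}

On $I(s_0)$, every residual variance $e_i(s)$ is known to within a factor of two. Since $d$ is nondecreasing, the two theorems give
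\[
\frac{2}{1+670/d(s_0)}\ \le\ \inf_h\sup_{s\in I(s_0)}\frac{\G_x(h;s)}{\Gamma_x(s)}\ \le\ 2+\frac{C}{d(s_0)},
\]
and a single update attains the upper bound for all $s_0$ and $x$. For example, if $\lambda_i=n/i^2$ and $s>0$ is fixed, then $d(s)\asymp\sqrt n$. The minimax ratio is then $2+O(n^{-1/2})$, although $K$ has condition number $n^2$.

\begin{corollary}[Prompt-level and relative forms]\label{cor:main}
Under Assumption~\ref{ass:gp}, let $c_s=2+C/d(s)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item At the prompt points, $n^{-1}\E_s\|\Phi\hat\theta-\E_s[f_\star\mid r]\|_2^2\le c_s\,\sigma^2/n$.
\item For $s>0$ and every query, $\displaystyle\E_s\{\hat h(x)-f_x\}^2\le\Bigl(1+\frac{c_s}{4\,\|K\bar q_s(K)\|_F^2}\Bigr)\V_x(s)$.
\end{enumerate}
\end{corollary}

\takeaway{(C1)--(C2): the cost of tuning.}{Not knowing the SNR costs a constant multiple of $\Gamma_x$ at query $x$. The optimal constant is $2+O(1/d)$, and the update that attains it does not need to see the query.}

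\section{Is a single step count enough?}\label{sec:horizon}

Standard TTT returns one iterate. The estimate $\hat s$ also tells us which iterate to return.

\begin{theorem}[Query risk of a selected step count]\label{thm:horizon}
Let $\hat T=\lfloor\hat s/\rho\rfloor$. There is a universal constant $C$ such that, under Assumption~\ref{ass:gp}, for all $n$, $K\neq0$, $x$, $s\ge0$ and $\rho\in(0,1/\lambda_1)$,
\[
\E_s\{\hat h_{\hat T}(x)-f_x\}^2\le C\{\V_x(s)+\Gamma_x(s)\}.
\]
\end{theorem}

By Thm.~\ref{thm:lower}, the risk of any predictor is at least a universal multiple of $\V_x+\Gamma_x$ somewhere in each interval $I(s_0)$. In this sense $\hat T$ is optimal up to a universal factor.

The rule of \citep{wakayama} instead takes $T_{\rm MAP}$ to maximize the likelihood of $r$ under $\mathcal N(0,\sigma^2(I-\rho K)^{-T})$ over $T\in\{0,\dots,T_{\max}\}$. Criterion \eqref{eq:shat} changes the covariance family and adds a penalty. Both changes matter.

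\begin{proposition}[Two failures of unpenalized evidence]\label{prop:fail}
Under Assumption~\ref{ass:gp}, the following hold for all sufficiently small $\epsilon>0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Let $n=2m$, $K=\mathrm{diag}(I_m,\epsilon I_m)$, $s=\epsilon^{-3/2}$, $k_x=\epsilon u_n$ and $\kappa_x=\epsilon$. Then $\V_x\le\sigma^2$ and $\Gamma_x\le\sigma^2/m$. Yet for every fixed $\rho\in(0,1)$ and every choice of $T_{\max}$,
\[
\liminf_{m\to\infty}\G_x(\hat h_{T_{\rm MAP}};s)\ge\sigma^2/(16\sqrt\epsilon).
\]
\item Let $K=\mathrm{diag}(1,\epsilon)$ and $k_x=\sqrt\epsilon\,u_2$. If $\tilde s$ maximizes $p_v(z)$ over $v\ge0$, then $h=k_x^\top\bar q_{\tilde s}(K)r$ satisfies $\G_x(h;0)/\Gamma_x(0)\ge c/(\epsilon\sqrt{\log(1/\epsilon)})$ for a universal $c>0$.
\end{enumerate}
\end{proposition}

In (a), the implicit prior variance of the strong modes grows exponentially in $T$, so the evidence stops training before the weak modes are learned. In (b), one unusually large residual on a weak mode makes the estimated SNR enormous.

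\takeaway{(C3): choosing the step count.}{A step count chosen from the prompt can be near-optimal at every query. Maximizing the evidence of the implicit TTT prior does not guarantee this, even for arbitrarily long prompts.}

\section{Discussion}

We have determined the query-level cost of tuning TTT under the Gaussian benchmark, with matching finite-sample bounds \textbf{(C1)}--\textbf{(C2)}. We have also given a step count with a query-risk guarantee \textbf{(C3)}.

\textbf{Novelty boundary.}
The model and the fixed-filter identity come from \citep{wakayama}. The averaging formula \eqref{eq:geo} and the asymptotic expression $2\Gamma_x$ are known. To our knowledge, the new results are the attainment of this expression uniformly over spectra, queries and SNRs, the finite-sample lower bound for each instance, and the results of Sec.~\ref{sec:horizon}.

\textbf{Scope and future directions.}
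Our theorems assume the linearized model, a known noise level, and the Gaussian benchmark. The PAC-Bayes bound of \citep{wakayama} allows an arbitrary residual covariance, and we do not recover it in that generality. The constant $C$ is not optimized, and the penalty is conservative for short prompts: when $K=I_n$ and $n\ge3$, our rule is positive-part James--Stein with $n+8$ in place of $n-2$. We report no experiments. Natural next steps are an unknown noise level and a separate SNR for each attention block.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{akt} A. Ali, J. Z. Kolter, R. J. Tibshirani. A continuous-time view of early stopping for least squares. \emph{AISTATS}, 2019.
\bibitem{bellec} P. C. Bellec, D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. \emph{ICML}, 2020.
\bibitem{das} K. Das, J. Jiang, J. N. K. Rao. Mean squared error of empirical predictor. \emph{Ann. Statist.} 32, 2004.
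\bibitem{datta} G. S. Datta, P. Lahiri. A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems. \emph{Statist. Sinica} 10, 2000.
\bibitem{efron} B. Efron, C. Morris. Stein's estimation rule and its competitors: an empirical Bayes approach. \emph{JASA} 68, 1973.
\bibitem{fay} R. E. Fay, R. A. Herriot. Estimates of income for small places: an application of James--Stein procedures to census data. \emph{JASA} 74, 1979.
\bibitem{firth} D. Firth. Bias reduction of maximum likelihood estimates. \emph{Biometrika} 80, 1993.
\bibitem{gill} R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{hirose} M. Y. Hirose, P. Lahiri. Estimating variance of random effects to solve multiple problems simultaneously. \emph{Ann. Statist.} 46, 2018.
\bibitem{ih} I. A. Ibragimov, R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
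\bibitem{kackar} R. N. Kackar, D. A. Harville. Approximations for standard errors of estimators of fixed and random effects in mixed linear models. \emph{JASA} 79, 1984.
\bibitem{kneip} A. Kneip. Ordered linear smoothers. \emph{Ann. Statist.} 22, 1994.
\bibitem{kosmidis} I. Kosmidis, D. Firth. Jeffreys-prior penalty, finiteness and shrinkage in binomial-response generalized linear models. \emph{Biometrika} 108, 2021.
\bibitem{li} H. Li, P. Lahiri. An adjusted maximum likelihood method for solving small area estimation problems. \emph{J. Multivariate Anal.} 101, 2010.
\bibitem{neu} G. Neu, L. Rosasco. Iterate averaging as regularization for stochastic gradient descent. \emph{COLT}, 2018.
\bibitem{prasad} N. G. N. Prasad, J. N. K. Rao. The estimation of the mean squared error of small-area estimators. \emph{JASA} 85, 1990.
\bibitem{sheng} Y. Sheng, A. Ali. Accelerated gradient flow: risk, stability, and implicit regularization. arXiv:2201.08311, 2022.
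\bibitem{sun} Y. Sun, X. Wang, Z. Liu, J. Miller, A. Efros, M. Hardt. Test-time training with self-supervision for generalization under distribution shifts. \emph{ICML}, 2020.
\bibitem{wakayama} T. Wakayama. A decision-theoretic view of test-time training: when, how far, and which directions to adapt. arXiv:2606.15569, 2026.
\bibitem{wang} R. Wang, Q. Bu, Z. Liu. Synthetic outcome-augmented recursive learning as a checkpoint ensemble: optimal weight selection and oracle prediction. arXiv:2612.22799, 2026.
\bibitem{yao} M. Yao, R. Wang, X. Lin, L. Liu, Z. Liu. Gradient-flow optimization as dynamic random-effects inference: testing and early stopping with applications to deep learning. arXiv:2605.27991, 2026.
\bibitem{yatracos} Y. G. Yatracos. On prediction and mean squared error. \emph{Canad. J. Statist.} 20, 1992.
\bibitem{zhao} H. Zhao, Y. Liu, A. Alahi, T. Lin. On pitfalls of test-time adaptation. \emph{ICML}, 2023.
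\end{thebibliography}

\appendix

\section{Roadmap}

\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{Notation.} App.~\ref{app:not} rescales the problem around the true SNR.
\item \textbf{Upper bound.} App.~\ref{app:upper} reduces the gap to one mode at a time. It then bounds the tails of $\hat s$, derives the constant $2$, and treats the two leading modes.
\item \textbf{Remaining results.} App.~\ref{app:lower} proves the lower bound and Cor.~\ref{cor:main}. App.~\ref{app:horizon} proves the results on step counts.
\end{itemize}

\section{Notation}\label{app:not}

The letters $c,C$ denote positive universal constants that may change between occurrences. The constants in $O(\cdot)$ are also universal. Since $d\ge1$, we absorb powers of $d$ into $Ce^{-cd}$ without comment.

Fix $s\ge0$. The quantities $e_l,w_l,J,d$ are evaluated at $s$ unless an argument is shown. Set
\[
\omega_l=w_l/\sqrt J,\qquad \omega=\omega_1=d^{-1/2},\qquad\text{so that}\quad\textstyle\sum_l\omega_l^2=1 .
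\]
We parametrize $v\ge0$ by $t=(v-s)\sqrt J\in[t_-,\infty)$, where $t_-=-s\sqrt J>-\sqrt d$. The value corresponding to $\hat s$ is $\hat t$. Define
\[
a_l(t)=\frac{e_l(v)}{e_l}=1+t\omega_l,\qquad y_l(t)=\frac1{a_l(t)}-1=(s-v)w_l(v),\qquad j(t)=\frac{J(v)}J=\sum_l\frac{\omega_l^2}{a_l(t)^2}.
\]
The ratio $R(t)=\Lambda(v)/\Lambda(s)$ satisfies $R(\hat t)\ge R(0)=1$, and
\begin{equation}\label{eq:R}
R=j^2\prod_l(1+y_l)^{1/2}e^{-y_l\xi_l^2/2},\qquad
(\log R)'=\frac12\sum_l\frac{\omega_l}{a_l}\Bigl(\frac{\xi_l^2}{a_l}-1\Bigr)-b,
\end{equation}
where $b(t)=4j^{-1}\sum_l(\omega_l/a_l)^3\in[0,4\sqrt j]$.

Fix a mode $i$ with $\lambda_i>0$, and let $\Q$ be the probability measure $\Q(A)=\E_s[\xi_i^2\mathbf 1_A]$. The $\xi_l$ remain independent under $\Q$. The Gaussian moments $1,3,15$ give, for real $\beta_l$,
\begin{equation}\label{eq:mom}
\E_\Q\sum_l\beta_l(\xi_l^2-1)=2\beta_i,\qquad \E_\Q\Bigl\{\sum_l\beta_l(\xi_l^2-1)\Bigr\}^2=2\sum_l\beta_l^2+8\beta_i^2 .
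\end{equation}

\section{Proofs (by main-text order)}

\subsection{Proof of Thm.~\ref{thm:upper}}\label{app:upper}

\subsubsection{Reduction to one mode}

Suppose the coefficients $\tilde q_i$ depend on $z$ only through $(z_1^2,\dots,z_n^2)$. The signs of the $z_i$ are independent, uniform, and independent of their magnitudes, so cross terms vanish. This symmetry is standard for empirical predictors \citep{kackar}. Hence, whenever the right side is finite,
\begin{equation}\label{eq:identity}
\G_x\Bigl(\sigma\sum_ik_i\tilde q_iz_i;\,s\Bigr)=\sigma^2\sum_{\lambda_i>0}k_i^2e_i\,\E_s\bigl[\xi_i^2\{\tilde q_i-\bar q_s(\lambda_i)\}^2\bigr].
\end{equation}
For deterministic filters this is Theorem~5.2 of \citep{wakayama}.

The coefficients of Definition~\ref{def:rule} are of this form. Let $A_i$ be the event that an exception in that definition applies to mode $i$, so $A_i=\emptyset$ for $i\ge3$. We have $\bar q_v(\lambda_i)-\bar q_s(\lambda_i)=(v-s)/\{e_i(v)e_i\}$ and $1/\lambda_i-\bar q_s(\lambda_i)=1/(\lambda_ie_i)$. Therefore
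\[
Z_i:=\sqrt J\,e_i^2\{\hat q_i-\bar q_s(\lambda_i)\}=\begin{cases}X&\text{on }A_i^c,\\ 1/\omega_i&\text{on }A_i,\end{cases}
\qquad\text{where }X:=\frac{\hat t}{a_i(\hat t)} .
\]
By \eqref{eq:identity} and \eqref{eq:defs}, it suffices to prove
\begin{equation}\label{eq:goal}
\E_\Q Z_i^2\le2+C/d .
\end{equation}

\subsubsection{Tails of the estimated SNR}

We control fractional moments of $R$, in the manner of \citep{ih}. For $\alpha\in(0,1)$ and $y>-1$, let $F_\alpha(y)=\log(1+\alpha y)-\alpha\log(1+y)$. Gaussian integration in \eqref{eq:R} gives
\begin{equation}\label{eq:H}
H(t):=\E_\Q R(t)^\alpha=\frac{j^{2\alpha}}{1+\alpha y_i}\exp\Bigl\{-\frac12\sum_lF_\alpha(y_l)\Bigr\}.
\end{equation}

\begin{lemma}[Scalar bounds]\label{lem:F}
Let $c_\alpha=\alpha(1-\alpha)/2$. For $-1<y\le0$, we have $F_\alpha(y)\ge c_\alpha y^2$. On $y\ge0$, $F_\alpha$ is increasing and
\[
F_\alpha(y)\ge c_\alpha\Bigl(\frac y{1+y}\Bigr)^2,\quad F_\alpha(y)\ge(1-\alpha)\log(1+y)+\log\alpha,\quad F_\alpha(\beta y)\ge\beta^2F_\alpha(y)\ \ (0\le\beta\le1).
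\]
\end{lemma}

\begin{proof}
We have $F_\alpha(0)=0$ and $F_\alpha'(y)=2c_\alpha y/\{(1+\alpha y)(1+y)\}$. Between $0$ and $y$ the denominator is at most $\max\{1,(1+y)^2\}$, which gives both quadratic bounds. The logarithmic bound follows from $1+\alpha y\ge\alpha(1+y)$. The last bound follows by integrating $\beta F_\alpha'(\beta y)\ge\beta^2F_\alpha'(y)$.
\end{proof}

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $S=[t_0,\infty)$ with $t_0>0$, or $S=[t_-,t_0]$ with $t_-\le t_0<0$. For every $\alpha\in(0,1)$,
\[
\Q(\hat t\in S)\le H(t_0)+6\int_SH(t)\sqrt{j(t)}\,dt .
\]
\end{lemma}

\begin{proof}
If $\hat t\in S$, then
\[
1\le R(\hat t)^\alpha\le R(t_0)^\alpha+\int_SR(t)^\alpha\{\operatorname{sign}(t)(\log R)'(t)\}_+\,dt .
\]
Fix $t\in S$. Under the probability measure $R(t)^\alpha\,d\Q/H(t)$, the vector with entries $\zeta_l=\xi_l\sqrt{1+\alpha y_l}$ has the law that $\xi$ has under $\Q$. Also $\xi_l^2/a_l=\zeta_l^2(1+y_l)/(1+\alpha y_l)$. This is at most $\zeta_l^2$ if $t>0$, and at least $\zeta_l^2$ if $t<0$. In both cases \eqref{eq:R} gives
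\[
\operatorname{sign}(t)(\log R)'(t)\le\frac12\Bigl|\sum_l\frac{\omega_l}{a_l}(\zeta_l^2-1)\Bigr|+4\sqrt j .
\]
By \eqref{eq:mom}, the right side has mean at most $(\sqrt{10}/2+4)\sqrt j\le6\sqrt j$ under this measure. Taking $\Q$-expectations in the first display completes the proof.
\end{proof}

\begin{lemma}[Tail bounds]\label{lem:tail}
For all $t_0\ge\sqrt d/2$ and $\eta\in(0,1/2]$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Q(\hat t\ge t_0)\le Ce^{-cd}t_0^{-3}$;
\item $\Q(\hat t\le-\sqrt d/2)\le Ce^{-cd}$ and $\Q(d(\hat s)<3)\le Ce^{-cd}$;
\item $\Q(a_i(\hat t)\le\eta)\le Ce^{-cd}\eta^{7/5}$;
\item $\Q(\{a_i(\hat t)\le\eta\}\cap B_i)\le Ce^{-cd}\eta^{7/3}$, where $B_i=\{d(\hat s)\ge3\}$ for $i\le2$, and $B_i$ is the whole sample space for $i\ge3$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Upper tail.} Take $\alpha=3/4$. For $t>0$, we have $y_l\in(-1,0]$ and $\sum_ly_l^2=t^2j$. Thus \eqref{eq:H} and Lemma~\ref{lem:F} give $H\le4j^{3/2}e^{-ct^2j}$. The function $t^2j(t)$ is increasing for $t>0$. At $t=\sqrt d/2$ it is at least $d/9$, since every $a_l\le3/2$ there. So for $t\ge\sqrt d/2$,
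\[
H\le Ct^{-3}e^{-cd},\qquad H\sqrt j\le Ct^{-4}e^{-cd}.
\]
Lemma~\ref{lem:max} now gives (i).

\emph{Lower tail.} Take $\alpha=1/50$ and $t_1\in[t_-,-\sqrt d/2]$. For $t\in[t_-,t_1]$, we have $y_1(t)\ge y_2(t)\ge\dots\ge0$ and $y_l(t)\ge y_l(t_1)$. Moreover,
\[
j\le a_1^{-2},\qquad \frac1{1+\alpha y_i}\le\frac{a_i(t_1)}\alpha,\qquad \sum_lF_\alpha(y_l)\ge c\sum_l(1-a_l)^2=ct^2\ge cd/4 .
\]
Split the exponent in \eqref{eq:H} into fractions $\alpha$ and $1-\alpha$. Apply the last inequality to the first fraction. In the second, apply the logarithmic bound of Lemma~\ref{lem:F} to the term $l=1$. Since $(1-\alpha)^2/2-4\alpha=0.4002\ge2/5$, we obtain
\[
H(t)\le Ce^{-cd}a_i(t_1)\,\Pi\,a_1(t)^{2/5},\qquad \Pi:=\exp\Bigl\{-\frac{1-\alpha}2\sum_{l\ge2}F_\alpha(y_l(t_1))\Bigr\}\le1 .
\]
Use Lemma~\ref{lem:max} with $\sqrt j\le1/a_1$, and change variables from $t$ to $a_1=1+t/\sqrt d$. This yields
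\begin{equation}\label{eq:low}
\Q(\hat t\le t_1)\le Ce^{-cd}\,a_i(t_1)\,a_1(t_1)^{2/5}\,\Pi .
\end{equation}
If $t_1<t_-$, the event $\{\hat t\le t_1\}$ is empty, so we may assume $t_1\ge t_-$ in each application below.

Taking $t_1=-\sqrt d/2$ gives the first part of (ii). For the second, note that $d(\hat s)=d\,j(\hat t)a_1(\hat t)^2$. This is at least $d/4$ if $-\sqrt d/2<\hat t<0$, and at least $d$ if $\hat t\ge0$. So when $d\ge12$, the event $d(\hat s)<3$ forces $\hat t\le-\sqrt d/2$. When $d<12$ the claim is trivial.

For (iii), take $t_1=-(1-\eta)/\omega_i\le-\sqrt d/2$, so that $a_1(t_1)\le a_i(t_1)=\eta$.

For (iv), keep this $t_1$ and assume the event is nonempty. We claim that $\sum_{l\ge2}F_\alpha(y_l)\ge2F_\alpha(y_i)$ at $t_1$. If $i\ge3$, the terms $l=2,3$ suffice. If $i\le2$, let $v$ correspond to $t_1$. At a point of the event we have $\hat s\le v$, so $d(v)\ge3$. As $\sum_l(y_l/y_1)^2=d(v)$, the last bound of Lemma~\ref{lem:F} gives
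\[
\sum_{l\ge2}F_\alpha(y_l)\ge\{d(v)-1\}F_\alpha(y_1)\ge2F_\alpha(y_i).
\]
This proves the claim. Hence $\Pi\le C\eta^{(1-\alpha)^2}$, and (iv) follows from \eqref{eq:low} because $7/5+0.9604>7/3$.
\end{proof}

\subsubsection{The leading constant}

\begin{lemma}[Local second moment]\label{lem:local}
$\E_\Q[X^2;\,|\hat t|\le\sqrt d/2]\le2+C/d$.
\end{lemma}

\begin{proof}
Define
\[
N(t)=\sum_l\frac{\omega_l(\xi_l^2-1)}{a_l(t)^2},\qquad Y(t)=\frac{N(t)-2b(t)}{j(t)a_i(t)} .
\]
By \eqref{eq:R}, $2(\log R)'=N-tj-2b=ja_i(Y-t/a_i)$. If $\hat s>0$, this vanishes at $\hat t$. If $\hat s=0$, it is nonpositive at $\hat t$, and $\hat t\le0$. In either case $\hat t\,(\log R)'(\hat t)\ge0$, that is,
\begin{equation}\label{eq:kkt}
X^2\le X\,Y(\hat t).
\end{equation}

\emph{An envelope.} Let
\[
N_m=\sum_l\omega_l(\omega_l/\omega)^m(\xi_l^2-1),\qquad M=1+\sum_{m\ge0}(m+1)^32^{-m}|N_m| .
\]
Each $N_m$ is a centered quadratic polynomial in Gaussians with variance at most $2$. Its moments of any fixed order are therefore universally bounded. By Cauchy--Schwarz the same holds under $\Q$, and Minkowski's inequality gives $\E_\Q M^6\le C$.

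For $|t|\omega\le1/2$, we have $N(t)=\sum_m(m+1)(-t\omega)^mN_m$. Hence $|N^{(p)}(t)|\le C\omega^pM$ for $p=0,1,2$. On the same range, $j$ and $a_i$ lie in $[c,C]$, their $p$th derivatives are $O(\omega^p)$, and $b^{(p)}=O(\omega^{p+1})$. It follows that
\[
|Y^{(p)}(t)|\le C\omega^pM\qquad(p=0,1,2;\ |t|\omega\le1/2).
\]

\emph{A pathwise bound.} Work on $\{|\hat t|\omega\le1/2\}$, and write $Y_0=Y(0)$ and $Y_1=Y'(0)$. By \eqref{eq:kkt}, $|X|\le CM$. So $|\hat t|\le CM$ and $|\hat t-X|=|X\hat t|\omega_i\le C\omega M^2$. Taylor's formula gives $Y(\hat t)=Y_0+XY_1+O(\omega^2M^3)$, and \eqref{eq:kkt} then gives
\[
|X|(1-Y_1)\le|Y_0|+C\omega^2M^3 .
\]
If $|Y_1|\le1/2$, then $(1-Y_1)^{-1}\le1+Y_1+2Y_1^2$, so $|X|\le|Y_0|(1+Y_1)+C\omega^2M^3$. If $|Y_1|>1/2$, then $\omega M\ge c$, so $X^2\le CM^2\le C\omega^2M^4$. Thus, on the whole sample space,
\begin{equation}\label{eq:path}
X^2\,\mathbf 1\{|\hat t|\omega\le1/2\}\le Y_0^2(1+Y_1)^2+C\omega^2M^6 .
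\end{equation}

\emph{Taking expectations.} We have $Y_0=N_0-2b(0)$ and $Y_1=L+O(\omega^2)$, where
\[
L=-2\omega N_1-\{j'(0)+\omega_i\}N_0=\sum_l\beta_l(\xi_l^2-1),\qquad|\beta_l|\le C\omega\omega_l .
\]
Consequently,
\[
Y_0^2(1+Y_1)^2=N_0^2-4b(0)N_0+2N_0^2L+O(\omega^2M^4).
\]
By \eqref{eq:mom}, $\E_\Q N_0^2=2+8\omega_i^2$ and $b(0)\E_\Q N_0=O(\omega^2)$. Center under $\Q$ by setting $\bar N=N_0-2\omega_i$ and $\bar L=L-2\beta_i$. Then
\[
\E_\Q N_0^2L=2\beta_i\E_\Q N_0^2+4\omega_i\E_\Q\bar N\bar L+\E_\Q\bar N^2\bar L .
\]
Independence gives $|\E_\Q\bar N\bar L|\le C\sum_l\omega_l|\beta_l|\le C\omega$ and $|\E_\Q\bar N^2\bar L|\le C\sum_l\omega_l^2|\beta_l|\le C\omega^2$. So $\E_\Q N_0^2L=O(\omega^2)$. Substituting into \eqref{eq:path} proves the lemma, since $\omega^2=1/d$.
\end{proof}

\subsubsection{The second mode}

\begin{lemma}[Errors of the test]\label{lem:W}
Let $i=2$ and $\lambda_2>0$. If $s\lambda_2\le1$, then $\Q(W>1)\le C(w_2/w_1)^3$. If $s\lambda_2\ge2$, then $\Q(W\le1)\le Ce^{-cd}/e_2^2$.
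\end{lemma}

\begin{proof}
The variables $z_1,z_2,G$ are independent. Each ratio $p^-_{v_m}/p^-_{v_0}$ is nondecreasing in every $z_l^2$, and each $z_l^2$ is stochastically nondecreasing in the SNR.

Suppose $s\le v_0$. Monotonicity gives $\E_sG\le\E_{v_0}G\le2$. Since $e_2\le2$, Markov's inequality gives
\[
\Q(W>1)\le\E_s[\xi_2^2W^3]\le30\Bigl(\frac{\lambda_2e_1}{\lambda_1}\Bigr)^3\E[\xi_2^2e^{\xi_2^2/4}]\le C\Bigl(\frac{w_2}{w_1}\Bigr)^3 .
\]

Now suppose $s\ge2v_0$. The event $W\le1$ says that $|z_1|\le(\lambda_1/\lambda_2)^{1/2}\exp(-z_2^2/48)G^{-1/6}$. The density of $(z_1,z_2)$ is at most $(e_1e_2)^{-1/2}$. Integrating $\xi_2^2=z_2^2/e_2$ first over $z_1$ and then over $z_2$ gives
\[
\Q(W\le1)\le\frac C{e_2^{3/2}}\Bigl(\frac{\lambda_1}{\lambda_2e_1}\Bigr)^{1/2}\E_sG^{-1/6}\le\frac C{e_2^2}\,\E_sG^{-1/6},
\]
where we used $\lambda_1/(\lambda_2e_1)\le1/(s\lambda_2)\le2/e_2$.

Take $m=\lfloor d\rfloor$. Then $v_m$ exists and $v_m\le s$. Put $\tilde y_l=e_l(v_m)/e_l(v_0)-1\ge0$. By monotonicity and Gaussian integration,
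\[
\E_sG^{-1/6}\le m^{1/3}\,\E_{v_m}\bigl(p^-_{v_0}/p^-_{v_m}\bigr)^{1/6}=m^{1/3}\exp\Bigl\{-\frac12\sum_{l\ge3}F_{1/6}(\tilde y_l)\Bigr\}.
\]
Here $\tilde y_l/(1+\tilde y_l)=(v_m-v_0)w_l(v_m)$. Also $(v_m-v_0)w_1(v_m)\ge1/3$, because $v_m\ge2v_0$ and $v_m\lambda_1\ge2$. By Lemma~\ref{lem:F}, the sum is at least $c\{d(v_m)-2\}\ge c(d-3)$. Hence $\E_sG^{-1/6}\le Ce^{-cd}$.
\end{proof}

\subsubsection{Conclusion of the proof}

Since $X^2\le4\hat t^2$ when $a_i(\hat t)>1/2$,
\begin{align*}
\E_\Q Z_i^2\le{}&\E_\Q[X^2;|\hat t|\le\sqrt d/2]+4\E_\Q[\hat t^2;|\hat t|>\sqrt d/2]\\
&+\E_\Q[X^2;a_i(\hat t)\le1/2,\,A_i^c]+\omega_i^{-2}\Q(A_i).
\end{align*}
Lemma~\ref{lem:local} bounds the first term by $2+C/d$. We show that each other term is at most $Ce^{-cd}$, which proves \eqref{eq:goal}.

\emph{Second term.} Integrate Lemma~\ref{lem:tail}(i) for the positive part. For the negative part, use (ii) and $\hat t>-\sqrt d$.

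\emph{Third term.} On $\{\eta/2<a_i(\hat t)\le\eta\}$ we have $X^2\le4d/\eta^2$. Summing Lemma~\ref{lem:tail}(iv) over $\eta=2^{-m}$ gives
\[
\E_\Q[X^2;a_i(\hat t)\le1/2,\,B_i]\le Cd\,e^{-cd}\sum_{m\ge1}2^{-m/3}\le Ce^{-cd}.
\]
For $i\ne2$ we have $A_i^c=B_i$, and we are done. For $i=2$, it remains to treat $\{a_2(\hat t)\le1/2,\,W\le1\}$. On this event $X^2\le d\,e_2^2$, because $a_2\ge1/e_2$. If $s\lambda_2\ge2$, apply the second bound of Lemma~\ref{lem:W}. Otherwise $e_2<3$, and the event implies $\hat t\le-\sqrt d/2$, so Lemma~\ref{lem:tail}(ii) applies.

\emph{Fourth term.} Only $i\le2$ contributes. We have $\omega_i^{-2}=d(w_1/w_i)^2$ and $A_i\subset\{d(\hat s)<3\}$. If $i=1$, or if $i=2$ and $s\lambda_2\ge1$, then $w_1/w_i\le2$ and Lemma~\ref{lem:tail}(ii) suffices. If $i=2$ and $s\lambda_2<1$, Lemmas~\ref{lem:W} and~\ref{lem:tail}(ii) give
\[
\Q(A_2)\le\Q(W>1)^{2/3}\,\Q(d(\hat s)<3)^{1/3}\le C(w_2/w_1)^2e^{-cd}.
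\]
This completes the proof of Thm.~\ref{thm:upper}.\qed

\subsection{Proofs of Thm.~\ref{thm:lower} and Cor.~\ref{cor:main}}\label{app:lower}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
We adapt the integration by parts behind the van Trees inequality \citep{gill} to a target that depends on the data. See \citep{yatracos} for Cram\'er--Rao bounds for such targets.

Rescale so that $\sigma=1$. Let $A$ be the supremum in the statement, and assume it is finite. The interval $I=I(s_0)$ has length $1/w_1(s_0)$. On it, $e_l(s)\le2e_l(s_0)$, so $J(s)\ge J(s_0)/4$. Also $d(s)\ge d_0:=d(s_0)$.

Write $h_s=f_{\rm Bayes}(x)$ and $\chi_i=k_ie_i^{-3/2}$. With $z$ held fixed, set
\[
D_s=\partial_sh_s=\sum_i\frac{k_iz_i}{e_i^2}=\sum_i\chi_i\xi_i,\qquad B(s)=\E_sD_s^2=\sum_i\chi_i^2=J\,\Gamma_x(s)>0 .
\]
Then $\partial_sD_s=-2\sum_iw_i\chi_i\xi_i$ and $B'=-3\bar wB$, where $\bar w=\sum_i\chi_i^2w_i/B\in[0,w_1]$. The score is $\ell=\partial_s\log p_s=\frac12\sum_lw_l(\xi_l^2-1)$.

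Let $g(s)=\sin\{\pi w_1(s_0)(s-s_0)\}$ and $\Psi=p_sD_sg^2/B$. Since $\Psi$ vanishes at both ends of $I$, integration by parts in $s$ gives
\begin{equation}\label{eq:ibp}
\int_{\mathbb R^n}\!\int_I(h-h_s)\,\partial_s\Psi\,ds\,dz=\int_{\mathbb R^n}\!\int_ID_s\Psi\,ds\,dz=\int_Ig^2 .
\end{equation}
In the interior of $I$,
\[
\partial_s\Psi=\frac{p_sg^2}B\sum_i\chi_i\xi_i(\ell+\gamma_i),\qquad\gamma_i=\frac{2g'}g+3\bar w-2w_i .
\]
The summands are orthogonal by sign symmetry. By \eqref{eq:mom} and $|3\bar w-w_i|\le3w_1$,
\[
\E_s[\xi_i^2(\ell+\gamma_i)^2]=\frac J2+w_i^2+(\gamma_i+w_i)^2\le U:=\frac J2+19w_1^2+8\Bigl(\frac{g'}g\Bigr)^2 .
\]
We also have $\E_s(h-h_s)^2\le AB/J$. So Cauchy--Schwarz in $z$ bounds the left side of \eqref{eq:ibp} by $\sqrt A\int_Ig^2\sqrt{U/J}$. This is finite, which justifies exchanging the integrals. Cauchy--Schwarz in $s$ now gives
\[
\int_Ig^2\le A\int_Ig^2\frac UJ\le A\Bigl(\frac12+\frac{19+32\pi^2}{d_0}\Bigr)\int_Ig^2,
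\]
where we used $\int_Ig'^2=\pi^2w_1(s_0)^2\int_Ig^2$. Since $19+32\pi^2<335$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:main}]
For (a), apply Thm.~\ref{thm:upper} with $k_x$ equal to each column of $K$. The corresponding values of $\Gamma_x$ sum to $\sigma^2J^{-1}\sum_i\lambda_i^2/e_i^3\le\sigma^2$.

For (b), $s\lambda_i/e_i^2\le1/4$ implies $e_i^{-3}\le\bar q_s(\lambda_i)/(4s^2\lambda_i)$ when $\lambda_i>0$. By \eqref{eq:V}, $\Gamma_x\le\V_x/(4s^2J)$. Finally, $s^2J=\|K\bar q_s(K)\|_F^2$.
\end{proof}

\subsection{Proofs for Sec.~\ref{sec:horizon}}\label{app:horizon}

\begin{proof}[Proof of Thm.~\ref{thm:horizon}]
We first show that, for $v\ge0$, $T=\lfloor v/\rho\rfloor$ and $0<\lambda\le\lambda_1$,
\begin{equation}\label{eq:filter}
|q_T(\lambda)-\bar q_v(\lambda)|\le4v/(1+v\lambda)^2 .
\end{equation}
If $v\lambda\le1$, both filters lie in $[0,v]$, which suffices. If $v\lambda>1$, then $v>\rho$, so $\rho T\ge v/2$ and $0\le(1-\rho\lambda)^T\le2/(1+v\lambda)$. The left side equals $\lambda^{-1}|(1+v\lambda)^{-1}-(1-\rho\lambda)^T|$. This is at most $1/\{\lambda(1+v\lambda)\}\le2v/(1+v\lambda)^2$.

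Fix $i$ with $\lambda_i>0$, and put $\mu=\min\{1,a_i(\hat t)\}\ge1/e_i$. Combine \eqref{eq:filter} at $v=\hat s$ with $|\bar q_{\hat s}(\lambda_i)-\bar q_s(\lambda_i)|=|\hat s-s|/\{e_i(\hat s)e_i\}$. Treating $\hat s\ge s$ and $\hat s<s$ separately gives
\[
|q_{\hat T}(\lambda_i)-\bar q_s(\lambda_i)|\le\frac{5\hat t_+}{\sqrt J\,e_i^2}+\frac{5\bar q_s(\lambda_i)}{e_i\mu}.
\]
Lemmas~\ref{lem:local} and~\ref{lem:tail}(i) give $\E_\Q\hat t_+^2\le C$. Lemma~\ref{lem:tail}(iii) gives $\E_\Q\mu^{-1}\le C$. Since $1/(e_i\mu^2)\le1/\mu$, identity \eqref{eq:identity} yields
\[
\G_x(\hat h_{\hat T};s)\le C\Gamma_x(s)+C\sigma^2\sum_{\lambda_i>0}k_i^2\,\bar q_s(\lambda_i)^2 .
\]
The last term is at most $C\V_x(s)$, by $\bar q_s(\lambda_i)\le1/\lambda_i$ and \eqref{eq:V}. Adding $\V_x(s)$ gives the risk bound.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:fail}]
(a) Direct calculation gives $\V_x=\sigma^2s\epsilon/(1+s\epsilon)\le\sigma^2$. Also $J\ge mw_n^2$, so $\Gamma_x\le\sigma^2/m$.

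Let $\nu_l=-\log(1-\rho\lambda_l)$. Up to a constant, twice the negative log-evidence is $\sum_l(T\nu_l+e^{-T\nu_l}z_l^2)$, which is convex in real $T$. Set $T_0=\log\{4(1+s)\}/\nu_1$. By the law of large numbers, the derivative at $T_0$, divided by $m$, converges in probability to
\[
\tfrac34\nu_1+\nu_n\{1-e^{-T_0\nu_n}(1+s\epsilon)\}\ge\tfrac34\nu_1-\nu_ns\epsilon\ge\nu_1(\tfrac34-\sqrt\epsilon)>0 .
\]
Here we used $\nu_n\le\epsilon\nu_1$, which follows from convexity of $\lambda\mapsto-\log(1-\rho\lambda)$. So $T_{\rm MAP}\le T_0+1$ with probability tending to one. On that event, since $\rho\le\min\{1,\nu_1\}$ and $\epsilon$ is small,
\[
q_{T_{\rm MAP}}(\epsilon)\le\rho T_{\rm MAP}\le\log\{4(1+s)\}+1\le1/(4\epsilon).
\]
On the other hand, $\bar q_s(\epsilon)\ge1/(2\epsilon)$. Hence $|\hat h_{T_{\rm MAP}}(x)-f_{\rm Bayes}(x)|\ge\sigma|z_n|/4$ on the same event. The law of $z_n$ does not depend on $m$, and $\E z_n^2\ge\epsilon^{-1/2}$. The claim follows.

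(b) Up to a constant, $-2\log p_v(z)$ equals
\[
\psi(v)=\log(1+v)+\frac{z_1^2}{1+v}+\log(1+v\epsilon)+\frac{z_2^2}{1+v\epsilon}.
\]
Consider the event $E=\{z_1^2\le1,\ z_2^2>2\log(16/\epsilon)+2\}$. At $s=0$, its probability is at least $c\epsilon/\sqrt{\log(1/\epsilon)}$. On $E$, every $v\le1/(3\epsilon)$ satisfies
\[
\psi(v)\ge\tfrac34z_2^2>\log(16/\epsilon)+1+\tfrac14z_2^2\ge\psi(3/\epsilon).
\]
So $\tilde s>1/(3\epsilon)$ and $\bar q_{\tilde s}(\epsilon)\ge1/(4\epsilon)$ on $E$. Since $f_{\rm Bayes}(x)=0$, we get $\G_x(h;0)\ge\sigma^2\mathbb P(E)/(16\epsilon)$. Dividing by $\Gamma_x(0)\le\sigma^2\epsilon$ proves the claim.
\end{proof}

\end{document}
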